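# Resource Pricing for Euclidean Learners in High Dimension: The Optimal Trade-off between Constraint Violation and Equilibrium Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pricing method MAARP of Tampubolon and Boche steers noisy mirror ascent agents toward an equilibrium that respects coupled resource constraints. For Euclidean projection onto a $D$-dimensional simplex, its known violation bound after $n$ rounds grows like $\sqrt D$. We determine the true dimension dependence up to logarithmic factors. We assume standard Gaussian feedback noise and step sizes proportional to $k^{-1/2}$, and take the worst case over strictly monotone two-agent games with normalized gradients, loads and multipliers. With the original augmentation, the violation has order $\min\{\sqrt{D/n},n^{-1/3}\}$ for affine constraints and $\min\{\sqrt{D/n},n^{-1/4}\}$ for convex constraints. In the convex case, the equilibrium gap stays bounded away from zero once $D\ge\sqrt n$. No other pricing rule avoids this conflict: for $D\ge\sqrt n$ and $n^{-1/4}\le V\le n^{-1/6}$, keeping the expected average overload below $V$ forces a gap of order $1/(V^2\sqrt n)$. MAARP with a suitably decaying augmentation attains the whole trade-off, in every dimension. The hard instances depend on $n$.

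## I. Introduction

When many selfish agents share scarce resources, a coordinator can rarely dictate their actions, but it can post prices. Tampubolon and Boche [1] study this situation for agents who learn from noisy utility gradients by mirror ascent. In their method, mirror ascent augmented resource pricing (MAARP), each resource adjusts its price from its own load, and an augmentation term lets old prices decay.

*Choice of the Mirror Map.* For step sizes of order $k^{-1/2}$, the expected violation is bounded in [1, Sec. V] by $O(\ln^{3/2}(n)/\sqrt n)$, and the authors expect this rate to be essentially optimal. The hidden constant is proportional to the dual norm of the noise. For Gaussian noise on a $D$-dimensional simplex, this is a factor $\sqrt D$ under Euclidean projection and only a logarithmic factor under logit choice. The comparison in [1] rests on these upper bounds and on simulations, and its further study is left to future work.

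*Problem Description.* The mirror map belongs to the agents, while the prices belong to the coordinator. We ask how much Euclidean agents really lose in high dimension, and how much of the loss better prices could recover. Feasibility is of little value if it is bought far from equilibrium, so we measure the equilibrium gap together with the violation.

*Our Contributions.* We consider standard Gaussian noise, step sizes $\gamma/\sqrt k$, and strictly monotone games in which gradients, loads and one multiplier have Euclidean norm at most one.

- We prove upper bounds for MAARP in which the dimension enters only through the Gaussian width of the action set and the range of the regularizer. They hold for all compact convex action sets and all regularizers that are 1-strongly convex in the Euclidean norm (Theorem 1).

- For two Euclidean agents, with $D$ and with $2$ pure actions, we prove matching lower bounds. With the augmentation of [1], the worst-case orders are as follows, up to logarithms (Corollary 9). The last row is the known upper bound, shown for comparison.

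| Agents and constraints | Violation | Equilibrium gap |
|---|---|---|
| Euclidean, affine | $\min\{\sqrt{D/n},\,n^{-1/3}\}$ | $\min\{D/\sqrt n,\,n^{-1/6}\}$ |
| Euclidean, convex | $\min\{\sqrt{D/n},\,n^{-1/4}\}$ | $\min\{D/\sqrt n,\,1\}$ |
| Logit, convex | at most $n^{-1/2}$ | at most $n^{-1/2}$ |

- For the same two agents, we determine up to logarithms which pairs of average overload and gap can be guaranteed by *any* pricing rule, even one that knows the game and all past noise. MAARP attains every such pair (Theorem 4 and Corollary 10).

### Relation to Prior Works

*a) Pricing and long-term constraints.* The augmentation goes back to Mahdavi, Jin and Yang [2]. Varying it to trade regret against violation is known from [2], [3]. These are upper bounds for particular algorithms, as is the rate in [4] for controlling strongly monotone games. Our energy inequality (Lemma 2) is that of [1], based on the Fenchel coupling [5], except for its noise term.

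*b) Euclidean versus non-Euclidean methods.* The advantage of the entropy on the simplex is classical [6]. Levy and Duchi [7] prove that Euclidean methods can suffer polynomially larger regret, using unconstrained updates and adversarial gradients of large Euclidean norm. Further regret separations appear in [8]. Here the mean gradients have norm at most one, and only the noise is large. Talwar, Thakurta and Zhang [9] obtain Gaussian-width bounds by tailoring the regularizer to the action set, and [10] designs new algorithms for isotropic noise. We keep the agents' algorithm fixed. We are not aware of earlier dimension-free bounds for it under such noise, or of lower bounds against all pricing rules in this model.

*c) Techniques.* Our noise term is a covariance penalty in the sense of Efron [11]. Controlling a single noisy projection by a Gaussian width is standard [12]. To control a whole trajectory, we use a discrete form of the time reversal argument for quadratic covariations [13], [14], together with the Donsker–Varadhan inequality [15, Ch. 4].

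### Paper Organization

Section II gives the model. Section III proves the upper bounds and Section IV the lower bounds. Section V combines them, and Section VI discusses their scope.

### Basic Notations

The norm $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. The probability simplex in $\mathbb R^D$ is $\Delta_D$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Theta$ hide powers of $\ln n$ and $\ln D$, and constants depending on the parameters $\gamma,\alpha$ below.

## II. Model Description and Preliminaries

### A. Games with Coupled Constraints

The action profiles form a product $\mathcal X\subset\mathbb R^{\bar D}$ of compact convex sets. Each utility is concave in the agent's own action, and $v$ denotes the vector of individual gradients. The resource loads are given by $g=(g_r)_r$, and $\mathcal Q=\{x\in\mathcal X:g(x)\le0\}$.

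**Definition 1.** An *instance* is a game with loads that satisfies the following conditions.

1. The map $v$ is continuous, and $\langle v(x)-v(x'),x-x'\rangle<0$ for $x\ne x'$.
2. Each $g_r$ is convex and continuously differentiable, and Slater's condition holds.
3. On $\mathcal X$ we have $\|v\|\le1$, $\|g\|\le1$ and $\|\nabla g\|\le1$.
4. The variational Nash equilibrium $x_*\in\mathcal Q$ has a multiplier $\lambda_*\ge0$ with $\|\lambda_*\|\le1$. That is, $\langle\lambda_*,g(x_*)\rangle=0$ and $\langle v(x_*)-\nabla g(x_*)^{\mathsf T}\lambda_*,x-x_*\rangle\le0$ for all $x\in\mathcal X$.

The instance is *affine* if $g$ is affine.

Items 1 and 2 are assumptions of [1]. Items 3 and 4 normalize the constants on which its violation bound depends.

### B. Online Mirror Ascent

Let $\psi$ be the sum of the agents' regularizers. We assume that it is continuous and 1-strongly convex on $\mathcal X$. Its conjugate $\psi^*$ is 1-smooth, and the mirror map $\Phi=\nabla\psi^*$ satisfies

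$$\|\Phi(y)-\Phi(y')\|^2\le\langle\Phi(y)-\Phi(y'),y-y'\rangle. \tag{1}$$

For $\psi=\|\cdot\|^2/2$, the map $\Phi$ is the Euclidean projection. We write

$$\Delta\psi=\max\psi-\min\psi,\qquad w=\mathbb E\max_{x\in\mathcal X}\langle x,Z\rangle,\quad Z\sim\mathcal N(0,I).$$

Thus $w$ is the Gaussian width of $\mathcal X$. Given prices $\Lambda_k$, the agents start from $Y_1=0$ and follow

$$X_k=\Phi(Y_k),\qquad Y_{k+1}=Y_k+\gamma_k(u_k+M_{k+1}),\qquad u_k=v(X_k)-\nabla g(X_k)^{\mathsf T}\Lambda_k .$$

Here $\gamma_k=\gamma/\sqrt k$ with $0<\gamma\le1/4$. The noise $M_{k+1}\sim\mathcal N(0,I)$ is independent of the history $\mathcal F_k$.

### C. Pricing Rules and Performance Measures

A *pricing rule* chooses an $\mathcal F_k$-measurable vector $\Lambda_k\ge0$ in each round. It may depend on the instance and on the horizon. MAARP is the rule

$$\Lambda_1=0,\qquad\Lambda_{k+1}=\big[\Lambda_k+\gamma_k(g(X_k)-\alpha_k\Lambda_k)\big]_+ .$$

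We take $\alpha_k=\alpha k^{-q}$ with $\alpha>0$ and $0\le q\le1/2$. The rate analysis of [1] has $q=1/2$. We always impose the trackability condition $\gamma(1+\alpha^2)\le\alpha/2$ of [1]. It implies, for all $k$,

$$\gamma_k(1+\alpha_k^2)\le\alpha_k/2,\qquad\alpha_k\ge2\gamma_k,\qquad\gamma_k\alpha_k\le1/2. \tag{2}$$

Since $\alpha_k$ is nonincreasing, induction gives $\|\Lambda_k\|\le1/\alpha_k$.

Fix a horizon $n$ and put

$$\tau=\sum_{k\le n}\gamma_k\in[n\gamma_n,2n\gamma_n],\qquad\theta=\alpha_n+\frac1\tau,\qquad\bar X=\frac1\tau\sum_{k\le n}\gamma_kX_k .$$

Our performance measures are

$$\mathsf V_n=\max_r\,\mathbb E\Big[\frac1\tau\sum_{k\le n}\gamma_kg_r(X_k)\Big],\qquad\mathsf G_n=\mathbb E\Big[\max_{x\in\mathcal Q}\langle v(x),x-\bar X\rangle\Big].$$

The *violation* $\mathsf V_n$ is the expected average overload, the measure called CVio in [1]. By convexity it dominates $\max_r\mathbb E\,g_r(\bar X)$. The *gap* $\mathsf G_n$ is the expectation of the usual dual gap function, which on $\mathcal Q$ is nonnegative and vanishes only at $x_*$.

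## III. Dimension-Free Analysis of MAARP

**Theorem 1.** *Let $n\ge2$ and $K_n=(1+w+\Delta\psi)\ln n$. On every instance, MAARP satisfies*

$$\mathsf G_n\le CK_n\Big(\frac1\tau+\varepsilon\Big),\qquad\mathsf V_n\le CK_n\sqrt{\theta(\theta+\varepsilon)},$$

*where $\varepsilon=\min\{\gamma_n\bar D,\ \alpha_n+\sqrt{\gamma_n/\alpha_n}\}$. On affine instances, the same bounds hold with $\varepsilon=\min\{\gamma_n\bar D,\ \gamma_n^{1/3}\}$.*

**Remark 1.** For Euclidean projection onto $\Delta_D\times\Delta_2$, we have $\Delta\psi\le1$ and $w\le C\sqrt{\ln D}$. Hence $K_n$ is polylogarithmic, however large the norm of the noise is.

### A. Bound for the Primal-Dual Iterate

With all sums over $k\le n$, define

$$\Gamma=\sum\gamma_k^2,\quad S=\sum\gamma_k\alpha_k,\quad L=\sum\gamma_k\alpha_k\mathbb E\|\Lambda_k\|^2,\quad H=\sum\gamma_k\mathbb E\langle X_{k+1},M_{k+1}\rangle .$$

**Lemma 2.** *MAARP satisfies*

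$$\tau\mathsf G_n+\tfrac14L\le\Delta\psi+2\Gamma+w\sqrt\Gamma+H, \tag{3}$$

$$\tfrac12\mathbb E\|\Lambda_{n+1}-\lambda_*\|^2+\tfrac14L\le\Delta\psi+\tfrac12+S+2\Gamma+H, \tag{4}$$

$$\tau\mathsf V_n\le\mathbb E\|\Lambda_{n+1}\|+\sqrt{SL}. \tag{5}$$

*Proof.* Let $F(x,y)=\psi(x)+\psi^*(y)-\langle y,x\rangle\ge0$, so that $F(x,0)\le\Delta\psi$. Apply smoothness of $\psi^*$ between $Y_k$ and $Y_k+\gamma_ku_k$, and convexity between the latter point and $Y_{k+1}$. Since $\|u_k\|^2\le2(1+\|\Lambda_k\|^2)$, this gives

$$F(x,Y_{k+1})-F(x,Y_k)\le\gamma_k\langle X_k-x,u_k\rangle+\gamma_k^2(1+\|\Lambda_k\|^2)+\gamma_k\langle X_{k+1}-x,M_{k+1}\rangle .$$

For $\lambda\ge0$, nonexpansiveness of $[\cdot]_+$ gives

$$\tfrac12\|\Lambda_{k+1}-\lambda\|^2-\tfrac12\|\Lambda_k-\lambda\|^2\le\gamma_k\langle\Lambda_k-\lambda,g(X_k)-\alpha_k\Lambda_k\rangle+\gamma_k^2(1+\alpha_k^2\|\Lambda_k\|^2).$$

For $x\in\mathcal Q$, monotonicity of $v$ and convexity of $g$ yield

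$$\langle X_k-x,u_k\rangle\le\langle X_k-x,v(x)\rangle-\langle\Lambda_k,g(X_k)\rangle .$$

Add the first two inequalities, use (2) and $\langle\lambda,\Lambda_k\rangle\le\|\lambda\|^2+\|\Lambda_k\|^2/4$, and sum over $k$. We obtain

$$\begin{aligned}&\sum\gamma_k\big[\langle v(x),x-X_k\rangle+\langle\lambda,g(X_k)\rangle\big]+\tfrac12\|\Lambda_{n+1}-\lambda\|^2+\tfrac14\sum\gamma_k\alpha_k\|\Lambda_k\|^2\\&\qquad\le\Delta\psi+(\tfrac12+S)\|\lambda\|^2+2\Gamma+\sum\gamma_k\langle X_{k+1}-x,M_{k+1}\rangle .\end{aligned}$$

For (3), set $\lambda=0$, maximize over $x\in\mathcal Q$, and use $\sum\gamma_kM_{k+1}\sim\mathcal N(0,\Gamma I)$. For (4), set $(x,\lambda)=(x_*,\lambda_*)$. The square bracket is then nonnegative, by convexity of $g$ and item 4 of Definition 1.

Finally, the price update gives $\gamma_kg_r(X_k)\le\Lambda^r_{k+1}-\Lambda^r_k+\gamma_k\alpha_k\Lambda_k^r$. Summation and the Cauchy–Schwarz inequality give (5). ∎

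### B. Control over Noise

The usual analysis bounds each term of $H$ separately, which costs a factor $\bar D$. We bound whole blocks of rounds instead. The part of the drift that is known at the start of a block then costs nothing, whatever its size.

**Lemma 3.** *Let $I=\{a,\dots,a+m-1\}$ and $\Gamma_I=\sum_{k\in I}\gamma_k^2$. Under MAARP, for every bounded $\mathcal F_a$-measurable vector $\bar u$,*

$$\sum_{k\in I}\gamma_k\mathbb E\langle X_{k+1},M_{k+1}\rangle\le6w\sqrt{\Gamma_I}+3\Gamma_I\sum_{k\in I}\mathbb E\|u_k-\bar u\|^2 .$$

*Proof.* We argue conditionally on $\mathcal F_a$. For $1\le j\le m$, write $s_j=\gamma_{a+j-1}$, $b_j=u_{a+j-1}-\bar u$ and $Z_j=M_{a+j}$. Put $t_j=\sum_{i\le j}s_i^2$, $t=t_m$ and $J=\sum_j\mathbb E\|b_j\|^2$. Let

$$U_j=\sum_{i\le j}s_ib_i,\qquad N_j=\sum_{i\le j}s_iZ_i,\qquad B_j=U_j+N_j,\qquad B_0=0.$$

Then $Y_{a+j}=y_j+B_j$ with $y_j$ deterministic. Set $f_j=\Phi(y_j+B_j)-\Phi(y_j)$. The quantity to be bounded equals $\sum_j\mathbb E\langle f_j,s_jZ_j\rangle$.

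We have $\mathbb E\langle f_j,N_j\rangle=\mathbb E\langle X_{a+j},N_j\rangle\le w\sqrt{t_j}$, and $\mathbb E\|U_j\|^2\le t_jJ$ by Cauchy–Schwarz. By (1),

$$\langle f_j,U_j\rangle\le\tfrac12\langle f_j,B_j\rangle+\tfrac12\|U_j\|^2 .$$

Therefore

$$\mathbb E\|f_j\|^2\le\mathbb E\langle f_j,B_j\rangle\le2w\sqrt{t_j}+t_jJ. \tag{6}$$

In particular,

$$\frac1{2t}\sum_js_j^2\,\mathbb E\|f_j\|^2+\frac{tJ}2\le w\sqrt t+tJ. \tag{7}$$

Now decompose

$$s_jZ_j=\frac{s_j^2}{t_j}B_j-s_jb_j+\xi_j,\qquad\xi_j=B_j-B_{j-1}-\frac{s_j^2}{t_j}B_j .$$

By (6) and $\sum_js_j^2/\sqrt{t_j}\le2\sqrt t$, the first term contributes at most $4w\sqrt t+tJ$. By Young's inequality and (7), the second contributes at most $w\sqrt t+tJ$.

For the third term, let $\mu$ be the law of $(B_1,\dots,B_m)$ and $\nu$ the law of $(N_1,\dots,N_m)$. Each $b_j$ is a function of $B_1,\dots,B_{j-1}$, so the chain rule gives $\mathrm{KL}(\mu\|\nu)=J/2$.

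Regard $f_j$ and $\xi_j$ as functions of the path. Under $\nu$, given $B_j,\dots,B_m$, the vector $\xi_j$ is centered Gaussian with covariance $s_j^2(1-s_j^2/t_j)I$. Both $f_j$ and all pairs $(f_i,\xi_i)$ with $i>j$ are determined by $B_j,\dots,B_m$. Conditioning successively for $j=1,\dots,m$ therefore gives

$$\mathbb E_\nu e^W\le1,\qquad W=\frac1t\sum_j\langle f_j,\xi_j\rangle-\frac1{2t^2}\sum_js_j^2\|f_j\|^2 .$$

The Donsker–Varadhan inequality states that $\mathbb E_\mu W\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^W$. Hence $\mathbb E_\mu W\le J/2$. Multiplying by $t$ and using (7), we see that the third term contributes at most $w\sqrt t+tJ$. Adding the three contributions proves the claim. ∎

### C. Proof of Theorem 1

We use the elementary estimate

$$\sum_{k\le2n}\gamma_kk^{-b}\le C\tau n^{-b}\ln n\qquad(0\le b\le1/2). \tag{8}$$

It gives $S\le C\tau\alpha_n\ln n$ and $\Gamma\le C\tau\gamma_n\ln n$. Also, $\sqrt\Gamma\le C\tau n^{-1/2}\ln n$, $n^{-1/2}\le\gamma_n+1/\tau$ and $\gamma_n\le\varepsilon$. We claim that

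$$H\le L/8+CK_n(1+\tau\varepsilon). \tag{9}$$

It suffices to prove this with $\varepsilon$ replaced by each entry of the minimum.

*The entry $\gamma_n\bar D$.* Since $\Phi$ is nonexpansive,

$$\mathbb E\langle X_{k+1},M_{k+1}\rangle=\mathbb E\langle X_{k+1}-\Phi(Y_k+\gamma_ku_k),M_{k+1}\rangle\le\gamma_k\bar D. \tag{10}$$

Thus $H\le\bar D\,\Gamma$.

*Blocks.* Let $\ell_k\ge1$ be nondecreasing with $\ell_{2k}\le2\ell_k$. Partition the positive integers into consecutive blocks, giving the block that starts at $a$ the length $m=\min\{a,\lfloor\ell_a\rfloor\}$. Every $k$ in this block satisfies

$$k<2a,\qquad\gamma_a\le\sqrt2\,\gamma_k,\qquad m\ge\min\{k,\ell_k\}/4 .$$

Now cut the partition at $n$. The blocks that remain were contained in $[1,2n]$ before the cut. Since $\Gamma_I\le m\gamma_a^2$, we obtain

$$\Gamma_I\le2\ell_k\gamma_k^2\quad(k\in I),\qquad\sum_I\sqrt{\Gamma_I}\le3\sum_{k\le2n}\gamma_k\big(k^{-1/2}+\ell_k^{-1/2}\big). \tag{11}$$

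*General constraints.* Take $\ell_k=\max\{1,\alpha_k/(96\gamma_k)\}$. On a block of length one, choose $\bar u=u_a$, so that the last term of Lemma 3 vanishes. On a longer block, choose $\bar u=0$. There $\ell_k=\alpha_k/(96\gamma_k)$, and so

$$3\Gamma_I\|u_k\|^2\le\tfrac18\gamma_k\alpha_k(1+\|\Lambda_k\|^2).$$

Lemma 3, (11) and (8) give

$$H\le(S+L)/8+Cw\tau\big(n^{-1/2}+\sqrt{\gamma_n/\alpha_n}\big)\ln n .$$

*Affine constraints.* Let $A=\nabla g$. Take $\ell_k=\gamma_k^{-2/3}$ and $\bar u=-A^{\mathsf T}\Lambda_a$. Since $\|\Lambda_j\|\le1/\alpha_j$, the price vector moves by at most $2\gamma_j$ in round $j$. Within a block it therefore moves by at most $2m\gamma_a\le2$, which gives $\|u_k-\bar u\|\le3$. Hence

$$H\le54\sum_{k\le n}\gamma_k^{4/3}+6w\sum_I\sqrt{\Gamma_I}\le C(1+w)\tau\big(n^{-1/2}+\gamma_n^{1/3}\big)\ln n .$$

This proves (9). Inserting (9) into (3) gives the bound on $\mathsf G_n$. Inserting it into (4) gives

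$$\mathbb E\|\Lambda_{n+1}\|^2+L\le CK_n\tau(\theta+\varepsilon).$$

Since $1+S\le C\tau\theta\ln n$, the bound on $\mathsf V_n$ follows from (5). ∎

**Remark 2.** Logit choice is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. For logit agents on $\Delta_D\times\Delta_2$, the right side of (10) can thus be replaced by $C\gamma_k\ln D$. For $q=1/2$, this gives $\mathsf G_n,\mathsf V_n\le\tilde O(n^{-1/2})$, as anticipated in [1].

## IV. Lower Bounds for Euclidean Agents

In this section, $\mathcal X=\Delta_D\times\Delta_2$ with $D\ge2$, and both agents use Euclidean projection. The horizon $n$ is a multiple of 16 with $\gamma\sqrt n\ge1$. In particular, $1/n\le\gamma_n\le1/16$ and $\tau\ge1$.

**Theorem 4 (all pricing rules).** *Suppose that on every instance some pricing rule achieves $\mathsf V_n\le V$ and $\mathsf G_n\le G$. Then*

$$V\ge c\min\{\gamma_n\sqrt D,\ \sqrt{\gamma_n}\}, \tag{12}$$

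$$G\ge c\big(1/\tau+\min\{\gamma_nD,\ \gamma_n^{1/3}\}\big), \tag{13}$$

$$G\ge c\,\gamma_n\min\{D,\ \gamma^2/V^2\}. \tag{14}$$

*The bound (13) already follows from affine instances.*

**Theorem 5 (MAARP).** *Let $\alpha_n\le1$. There is an affine instance on which MAARP has*

$$\mathsf G_n\ge c\,\varepsilon,\qquad\max_r\mathbb E\,g_r(\bar X)\ge c\sqrt{\theta\varepsilon},$$

*with $\varepsilon=\min\{\gamma_nD,\gamma_n^{1/3}\}$. There is also an instance on which the same inequalities hold with $\varepsilon=\min\{\gamma_nD,\sqrt{\gamma_n/\theta}\}$.*

The idea is as follows. Noise drives the first agent away from equilibrium in many coordinates at once. Holding that agent back takes a strong force, which comes either from the utility or from a price. The same force also acts on the second agent and pushes it away from its equilibrium action.

### A. The Hard Instances

Write the action of agent 2 as $(z,1-z)$, with $z$ its first coordinate. For an even $d\le D$, let $x^\circ\in\Delta_D$ be uniform on the first $d$ coordinates, and put $x_*=(x^\circ,(0,1))$. Given $0<\delta\le1/10$ and $0<\kappa\le1/4$, define

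$$\operatorname{dev}(x)=\|x^{(1)}-x^\circ\|,\qquad h=\sqrt{\operatorname{dev}^2+\delta^2}-\delta,\qquad U_0(x)=-\kappa z-\frac\kappa8\|x-x_*\|^2 .$$

The function $h$ is convex, smooth and 1-Lipschitz, and $\operatorname{dev}-\delta\le h\le\operatorname{dev}\le\sqrt2$. Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+/\delta\}$. Both agents have the same utility $U$, given by one of two constructions.

- **Type A:** $U=U_0-\frac14\varphi(h-\delta z)$, and $g_1\equiv-\frac12$.
- **Type B:** $U=U_0$, and $g_1=\frac12(h-\delta z-\delta)$.

Only in the proof of Theorem 5, we add the resource

$$g_0=\delta'\big(z-\tfrac1{40}\big),\qquad\delta'=\sqrt{\kappa\theta/2}.$$

There $\theta\le2$, and so $\delta'\le1/2$.

These are instances in the sense of Definition 1. The utility $U$ is strongly concave, and $\|\nabla U\|\le\frac32\kappa+\frac14\sqrt{1+\delta^2}<1$. The loads are convex with $\|g\|,\|\nabla g\|\le1$. The point $x_*$ maximizes $U$ and is strictly feasible, so it is the equilibrium, with $\lambda_*=0$. Type A is affine.

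Let $z_k$ and $\bar z$ be the $z$-coordinates of $X_k$ and $\bar X$. Testing the gap at $x_*$ gives

$$\mathsf G_n\ge\kappa\,\mathbb E\bar z. \tag{15}$$

Define the *push* on agent 2 in round $k$ as

$$\pi_k=\tfrac\delta4\,\varphi'(h(X_k)-\delta z_k)\quad\text{(type A)},\qquad\pi_k=\tfrac\delta2\,\Lambda_k^1\quad\text{(type B)}.$$

In both cases $\pi_k\ge0$.

**Lemma 6.** *Consider any pricing rule without $g_0$, or MAARP with $g_0$. Suppose that $\sum_{k\le n/2}\gamma_k\pi_k\ge3\kappa\tau$ with probability at least $0.9$. Then $\mathsf G_n\ge\kappa/20$. If $g_0$ is present, then also $\mathbb E\,g_0(\bar X)\ge\delta'/40$.*

*Proof.* Let $\zeta_k$ be the first score of agent 2 minus its second score. Then $z_k$ is $(1+\zeta_k)/2$ clipped to $[0,1]$. The drift of $\zeta_k$ is

$$\pi_k-\kappa(1+z_k/2)-\delta'\Lambda_k^0,$$

where the last term is absent without $g_0$. Under MAARP, $g_0\le\delta'$ implies $\Lambda_k^0\le\delta'\min\{\tau,1/\alpha_n\}\le2\delta'/\theta$ for $k\le n$. Thus $\delta'\Lambda_k^0\le\kappa$. Consequently,

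$$\zeta_k\ge\sum_{j<k}\gamma_j\pi_j-3\kappa\tau+W_k\qquad(k\le n), \tag{16}$$

where the accumulated noise $W_k$ is centered Gaussian.

For $n/2<k\le n$, it follows that $z_k\ge1/2$ with probability at least $0.4$. These rounds carry at least a quarter of the total weight $\tau$, so $\mathbb E\bar z\ge1/20$. Both claims follow, the first by (15). ∎

### B. Fluctuation of the Population's Action

Let $m$ be an integer with

$$1\le m\le n/16,\qquad\gamma_n\sqrt m\le1/d, \tag{17}$$

and put $\rho=\gamma_n\sqrt{md}/600\le1/600$. Let $\mathcal J$ be the set of the $n/8$ integers in $(n/8,n/4]$. Call $k\in\mathcal J$ *good* if

$$\operatorname{dev}(X_k)+\sum_{j=k-m+1}^{k-1}\gamma_j\|u_j^{(1)}\|\ge\rho .$$

For $m=1$ the sum is empty.

**Lemma 7.** *Under any pricing rule, with probability at least $0.98$, at least $n/16$ rounds are good.*

*Proof.* Fix $k\in\mathcal J$, and let $\Pi$ be the projection onto $\Delta_D$. The score of agent 1 is

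$$Y_k^{(1)}=y+sZ+\sum_{j=k-m+1}^{k-1}\gamma_ju_j^{(1)} .$$

Here $y$ is $\mathcal F_{k-m}$-measurable, $Z\sim\mathcal N(0,I)$ is independent of $\mathcal F_{k-m}$, and $s\ge s_0:=\gamma_n\sqrt m$. Since $\Pi$ is nonexpansive, $k$ is good whenever $\|\Pi(y+sZ)-x^\circ\|\ge\rho$.

Group the first $d$ coordinates into $d/2$ pairs. Call a pair *close* if its two entries in $y+sZ$ differ by less than $s_0/200$. By the Gaussian density bound, this has probability at most $1/200$. By Markov's inequality, with probability at least $0.99$, at least $d/4$ pairs are not close.

The projection $\Pi$ subtracts a common threshold and takes positive parts. In a pair that is not close, either both projected entries are positive and their difference is preserved, or one of them is zero. Such a pair thus contributes at least

$$\min\{\tfrac12(s_0/200)^2,\ d^{-2}\}=s_0^2/80000$$

to $\|\Pi(y+sZ)-x^\circ\|^2$. The total is at least $ds_0^2/320000\ge\rho^2$.

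So each $k\in\mathcal J$ is good with probability at least $0.99$. A second application of Markov's inequality completes the proof. ∎

**Lemma 8.**

*(a) For every even $d\le\min\{D,\gamma_n^{-2/3}\}$, there is a type A instance with $\kappa\ge c\gamma_nd$ that satisfies the hypothesis of Lemma 6.*

*(b) Let $d,m$ satisfy (17). Consider type B with*

$$\delta=\frac\rho{10^4},\qquad P_0=\frac{\rho n}{2\cdot10^4\,m},\qquad\kappa=\frac{\delta P_0}{7\tau},$$

*and put $P=\sum_{k\le n/2}\gamma_k\Lambda_k^1$. Then $c\gamma_nd\le\kappa\le1/4$. With probability at least $0.98$,*

$$\sum_{k\in\mathcal J}\operatorname{dev}(X_k)+(m-1)(P+\kappa\tau)\ge\rho n/16. \tag{18}$$

*If $P+\kappa\tau\ge P_0$ with probability at least $0.9$, then the hypothesis of Lemma 6 holds.*

*Proof.* (a) Take $m=\lceil d/4800^2\rceil$. Then (17) holds, because $m\le d\le\gamma_n^{-2/3}\le n$ and $n/16$ is an integer. Also $\rho\ge c\gamma_nd$. Set $\delta=\rho/6$ and $\kappa=\delta/384$.

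In type A we have $\|u_j^{(1)}\|\le1$, and $\gamma_j\le4\gamma_n$ for $j\ge n/16$. The sum in the definition of a good round is therefore at most

$$4\gamma_n(m-1)\le4\gamma_n\sqrt m\,\sqrt d/4800=\rho/2 .$$

In a good round, then, $\operatorname{dev}(X_k)\ge3\delta$. Hence $h(X_k)-\delta z_k\ge\delta$ and $\pi_k=\delta/4$. By Lemma 7, with probability at least $0.98$ the total push is at least

$$\frac n{16}\,\gamma_n\,\frac\delta4\ge\frac{\tau\delta}{128}=3\kappa\tau .$$

(b) Substituting $\rho$ shows that $\kappa$ equals $\gamma_nd\cdot(n\gamma_n/\tau)$ times an absolute constant smaller than $1/4$. Since $\gamma_nd\le1$, the bounds on $\kappa$ follow.

In type B we have $\|u_j^{(1)}\|\le\kappa+\Lambda_j^1$. Sum the defining inequality over the good rounds. Each $j$ occurs at most $m-1$ times, so Lemma 7 gives (18).

Finally, if $P+\kappa\tau\ge P_0$, the total push is $\delta P/2\ge(7-\delta)\kappa\tau/2\ge3\kappa\tau$. ∎

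We also record that type B satisfies

$$0\le\operatorname{dev}\le h+\delta\le2g_1+3\delta. \tag{19}$$

Below, an upper bound of at least 2 on $d$ is always met by the largest admissible even integer. This loses at most a factor of two.

### C. Proof of Theorem 4

Lemmas 8(a) and 6 give $G\ge c\min\{\gamma_nD,\gamma_n^{1/3}\}$. Next take any type A instance with $\kappa=1/(6\tau)$. By (16), $z_k\ge1/4$ with probability at least $1/2$ for every $k\le n$. Thus (15) gives $G\ge1/(48\tau)$. This proves (13).

Now take the instance of Lemma 8(b), and suppose that $V\le\delta$. By (19),

$$\mathbb E\sum_{k\le n}\operatorname{dev}(X_k)\le5\delta\tau/\gamma_n\le10\delta n .$$

By Markov's inequality, this sum exceeds $\rho n/32$ with probability at most $0.032$. Together with (18), we conclude that

$$(m-1)(P+\kappa\tau)\ge\rho n/32\quad\text{with probability at least }0.94. \tag{20}$$

Choose $m=1$ and $d\le\min\{D,1/\gamma_n\}$. Then (20) is impossible. Hence $V>\delta=c\gamma_n\sqrt d$, which proves (12).

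For (14), let $d\le\min\{D,1/(2\gamma_n)\}$ and choose $m=\lceil n/(16d^2)\rceil$. Condition (17) holds, since

$$\gamma_n^2m\le\frac{\gamma^2}{16d^2}+\gamma_n^2\le\frac1{d^2}.$$

Moreover, $\delta\ge c_1\gamma/\sqrt d$ for an absolute constant $c_1>0$. If $V\le c_1\gamma/\sqrt d$, then (20) gives $P+\kappa\tau\ge P_0$ with probability at least $0.94$. Lemmas 8(b) and 6 then give $G\ge c\gamma_nd$.

Put $d_0=\min\{D,\ c_1^2\gamma^2/V^2,\ 1/(2\gamma_n)\}$. We have shown that $G\ge c\gamma_nd_0$ if $d_0\ge2$. If $d_0<2$, the same bound follows from (13). Finally, (12) implies $\min\{D,V^{-2}\}\le C/\gamma_n$. Hence $d_0\ge c\min\{D,\gamma^2/V^2\}$, which proves (14). ∎

### D. Proof of Theorem 5

Add the resource $g_0$. The affine case follows from Lemmas 8(a) and 6, since $\delta'=\sqrt{\kappa\theta/2}$.

For the second case, take the instance of Lemma 8(b) with

$$m=\lceil\theta/(32\gamma_n)\rceil,\qquad d\le\min\{D,(\gamma_n\theta)^{-1/2}\}.$$

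Since $2\gamma_n\le\theta\le2\le2n\gamma_n$, we have $m\le\theta/\gamma_n$ and $m\le n/16$. Thus (17) holds. Also $(\gamma_n\theta)^{-1/2}\ge2$.

Choose $l\in(n/4,n/2]$ for which $\Lambda_l^1$ is smallest. Then $\Lambda_l^1\le4P/(n\gamma_n)\le8P/\tau$. For $k>n/8$ we have $\alpha_k\le3\alpha_n$. Summing the price update gives

$$\sum_{n/8<k<l}\gamma_kg_1(X_k)\le\Lambda_l^1+3\alpha_nP\le8\theta P .$$

This range of $k$ contains $\mathcal J$, so (19) yields

$$\sum_{k\in\mathcal J}\operatorname{dev}(X_k)\le\frac{16\theta P+3\delta\tau}{\gamma_n}\le512\,mP+6\delta n .$$

On the event (18), we obtain $513\,m(P+\kappa\tau)\ge\rho n/32$, and hence $P+\kappa\tau\ge P_0$. Lemmas 8(b) and 6 apply with $\kappa\ge c\min\{\gamma_nD,\sqrt{\gamma_n/\theta}\}$. ∎

## V. Optimality of MAARP

We keep the two Euclidean agents of Section IV. The parameters $\gamma,\alpha$ are fixed, and $n$ is a sufficiently large multiple of 16.

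**Corollary 9.** *Let $q=1/2$. The worst-case violation and gap of MAARP are, respectively,*

$$\tilde\Theta\big(\min\{\sqrt{D/n},n^{-1/3}\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{D/\sqrt n,n^{-1/6}\}\big)$$

*over affine instances, and*

$$\tilde\Theta\big(\min\{\sqrt{D/n},n^{-1/4}\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{D/\sqrt n,1\}\big)$$

*over all instances. The lower bounds lose no logarithmic factor. The violation rates hold both for $\mathsf V_n$ and for $\max_r\mathbb E\,g_r(\bar X)$.*

*Proof.* The quantities $\gamma_n$, $\alpha_n$, $1/\tau$ and $\theta$ all have order $n^{-1/2}$. Apply Theorems 1 and 5. ∎

**Corollary 10.** *Put*

$$V_*=\min\{\sqrt{D/n},\,n^{-1/4}\},\qquad G_*(V)=\frac1{\sqrt n}\min\big\{D,\ \max\{n^{1/3},V^{-2}\}\big\}.$$

*There is $c_\gamma>0$, depending only on $\gamma$, such that every pricing rule with worst-case violation at most $V$ has $V\ge c_\gamma V_*$ and worst-case gap at least $c_\gamma G_*(V)$.*

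*Conversely, for every $V\ge V_*$ there is $q\in[1/6,1/2]$ such that MAARP has $\mathsf V_n\le\tilde O(V)$ and $\mathsf G_n\le\tilde O(G_*(V))$ on every instance.*

*Proof.* The first part is Theorem 4.

For the second, suppose first that $D\le\max\{n^{1/3},V^{-2}\}$. Then $G_*(V)=D/\sqrt n$, and Corollary 9 shows that $q=1/2$ works.

Otherwise $D>V^{-2}$, which together with $V\ge V_*$ forces $V\ge n^{-1/4}$. Let $V'=\min\{V,n^{-1/6}\}$, and define $q\in[1/6,1/2]$ by $n^{-q}=\sqrt n\,V'^4$. In Theorem 1, the quantity $\theta$ then has order $\sqrt n\,V'^4$. The quantity $\alpha_n+\sqrt{\gamma_n/\alpha_n}$ has order $n^{-1/2}V'^{-2}=G_*(V)$, and it dominates $\theta$ up to a constant. Thus $\mathsf G_n\le\tilde O(G_*(V))$ and $\mathsf V_n\le\tilde O(V')$. ∎

**Remark 3.** Retuning the step size constant does not close the distance to logit choice. The constant in (13) is absolute. So for every $\gamma\in[n^{-1/2},1/4]$, even one chosen from $n$ and $D$, the worst-case gap of every pricing rule is at least $c\min\{\sqrt{D/n},n^{-1/4}\}$. By Theorem 1, MAARP attains this order on affine instances, up to logarithms, with $\gamma=\frac14\max\{D^{-1/2},n^{-1/4}\}$ and $\alpha=1$.

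## VI. Summary, Discussion, and Outlook

For Euclidean agents on the simplex, the factor $\sqrt D$ in the violation bound of [1] is real in moderate dimension. It stops growing at $D\approx n^{1/3}$ for affine constraints and at $D\approx n^{1/2}$ for convex ones. In our setting, the optimality expected in [1] holds in a strong form: no pricing rule improves on the worst-case average overload of MAARP by more than logarithmic factors. In high dimension, however, the original augmentation reaches this optimum at the cost of a gap that does not vanish. A slower decay of the augmentation reduces the gap at the best possible exchange rate.

The results have the following limits.

- The lower bounds are worst-case statements at a given horizon, with very small constants. They do not contradict convergence on a fixed game.
- The hard instances have small Slater margins and large curvature. Uniform bounds on these quantities might permit better rates.
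- Against arbitrary pricing rules, we bound the average overload $\mathsf V_n$. The overload at the averaged action is bounded from below only for MAARP.
- The upper bounds use Gaussian noise, and they use the lazy update of [1], in which scores are never projected.
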